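# Instance-Optimal Adaptive Experimental Design for Shrinkage Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the treatment effects in a multi-armed trial are estimated by shrinkage, the best assignment of units depends on the unknown effects. Rosenman and Hunter (2026) proposed greedy assignment rules for three Stein-type estimators and studied them by simulation. This leaves open how small the risk can be when the design and the estimator are both free, and whether that level can be reached without knowing the effects.

We answer both questions for Gaussian trials with a control, a large number $K$ of active treatments, and a common known variance. Our benchmark is an oracle that is told the $K$ effects, but not which arm has which, and that may use any sequential design and any estimator. We show that its risk is governed by a one-dimensional optimal stopping problem. We then construct a single procedure that matches the oracle at every effect vector, with the same number of units, up to a factor $1+O(1/\log K)$ and a remainder that is optimal apart from logarithms. This extends compound decision theory from the choice of an estimator to the choice of the experiment.

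The gain over the Neyman allocation can be large. For $s$ sparse nonnegative effects, the classical minimax factor $2\log(K/s)$ is replaced by the sharp constant $2/e$. For effects drawn from a fixed distribution, adaptivity saves a positive fraction of the risk exactly when that distribution is not normal.

## 1 Introduction

A multi-armed trial can borrow strength across its arms twice: when it estimates the effects, and when it decides where to send the next unit. The first opportunity is the subject of a mature theory. This paper develops a theory of the two together.

We consider $N$ units that arrive in sequence. Each is assigned to a control arm $k=0$ or to an active arm $k\in\{1,\dots,K\}$. Arm $k$ has mean outcome $\mu_k$ and variance $V$. The goal is to estimate

$$\tau=(\tau_1,\dots,\tau_K),\qquad \tau_k=\mu_k-\mu_0,$$

under total squared error. Put $\sigma^2=KV/N$. The Neyman allocation with the difference-in-means estimator has risk $(1+\sqrt K)^2\sigma^2$, which is about $K\sigma^2$.

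Rosenman and Hunter (2026) observed that a trial ending in shrinkage should be designed for shrinkage. They make no optimality claim for their assignment rules, and they call for shrinkers tailored to adaptive trials. We seek the best pair of design and estimator.

To define "best", give an oracle the value of $\mu_0$ and the unordered list of effects. Let $\mathcal R^\circ(\tau)$ be the smallest risk it can achieve with $N$ units. This is a lower bound for every procedure that treats the active arms symmetrically, even one built specifically for $\tau$. Our main result is a procedure, depending only on $K$, $N$ and $V$, whose risk satisfies

$$\mathcal R(\mu)\le\Big(1+\frac{C}{\log K}\Big)\mathcal R^\circ(\tau)+\sigma^2(\log K)^C\Big(1+\frac{d(\tau)^2}{K}\Big)\qquad\text{for all }\mu\in\mathbb R^{K+1}.\tag{1}$$

Here $d(\tau)$ counts the effects exceeding $\sigma\log^3K$ in absolute value. If there are at most $\sqrt K$ of them, the remainder equals the sampling error of only polylogarithmically many of the $K$ arms.

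Two difficulties arise that have no counterpart under a fixed design. The oracle can reason by elimination, using one arm's outcomes to decide how long to sample another. It can also locate a small group of arms and measure them very precisely, so a competitor must learn the distribution of effects at many resolutions.

Section 2 discusses earlier work, and Section 3 sets up a single-arm stopping problem. Section 4 shows that this problem limits the oracle. Section 5 gives the procedure and establishes (1). Section 6 computes the gains over the Neyman allocation, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Literature Review

Adaptive versions of the Neyman allocation learn unknown variances (Dai et al., 2023; Zhao, 2023; Lin et al., 2026). Armstrong (2022) shows that adaptivity cannot improve the optimized local minimax bound for an average treatment effect. We take the variances to be equal and known, so every gain from adaptivity below comes from learning about the effects.

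Compound decision theory (Robbins, 1951) compares an estimator with an oracle that knows the empirical distribution of the parameters. For a fixed design, Jiang and Zhang (2009) prove that nonparametric maximum likelihood matches the best coordinatewise estimator, including in sparse problems. Hannan and Robbins (1955), Greenshtein and Ritov (2009), and Han and Niles-Weed (2024) compare the coordinatewise and permutation-invariant oracles. Our Theorems 1 and 2 give results of both kinds when the oracle also chooses the experiment.

The closest work on adaptive data is Adusumilli et al. (2026), who establish regret guarantees for empirical Bayes estimation after a given adaptive design. You (2026) uses earlier studies to estimate a prior for designing a new one. Gilliland and Karunamuni (1988) study empirical Bayes problems with sequential components. Our bound is for fixed effects and a hard sample size constraint, against all sequential designs.

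For a known prior, the single-arm stopping problem is analyzed by Ekström et al. (2022). The value of adaptive sampling for sparse signals is well established (Bashan et al., 2008; Haupt et al., 2011; Malloy and Nowak, 2014), and Arias-Castro et al. (2013) give lower bounds. In particular, adaptivity is known to remove logarithmic factors in support recovery. To our knowledge, the exact estimation constants in Theorem 3 are new.

Our proofs borrow likelihood bracketing (Wong and Shen, 1995), the method of types (Cover and Thomas, 2006), and the sequential test of Wald (1947). The idea of exploring enough to evaluate every policy at once is familiar from reinforcement learning (Jin et al., 2020).

## 3 Setup and Single-Arm Rules

### 3.1 Notation and Assumptions

A unit assigned to arm $k$ yields an independent $\mathcal N(\mu_k,V)$ outcome. A *procedure* assigns at most $N$ units, using past outcomes and independent randomization, and reports an estimate $\hat\delta$. Its risk is $\mathcal R(\mu)=E\|\hat\delta-\tau\|_2^2$.

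Write $\ell=\log K$. Throughout, $K$ exceeds an absolute constant and $N\ge K\ell^8$. The letters $C$ and $c$ denote positive absolute constants that may change between lines. We write $A\lesssim B$ when $A\le\ell^CB$. A quantity is *negligible* if it is at most $K^Ce^{-c\ell^2}$. We use

$$H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le \mathrm{KL}(P\|Q).$$

It is convenient to let each unit take time $\Delta=K/N$, so the trial has total time $K$. Given outcomes $Y_1,Y_2,\dots$ from an arm with mean $\mu_k$, and a centering value $y$, set

$$X_t=\frac{\Delta}{\sigma}\sum_{i\le t/\Delta}(Y_i-y),\qquad t=0,\Delta,2\Delta,\dots$$

This *walk* is a standard Brownian motion with drift $\theta=(\mu_k-y)/\sigma$, observed on a grid. Its law is $P_\theta$, or $P_G$ when $\theta\sim G$. The reflection principle, applied on dyadic intervals, shows that outside an event of negligible probability,

$$|X_t-\theta t|\le\ell\sqrt t\quad\text{for all }t\in[M^{-2},K],\qquad\text{where }M=3\ell^3.\tag{2}$$

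Let $G_\tau$ be the empirical distribution of those $\tau_k/\sigma$ that lie in $[-M,M]$. Recall that $d(\tau)=\#\{k:|\tau_k|>\ell^3\sigma\}$.

Finally, fix a multiple $\varepsilon$ of $\Delta$ in $[\ell^{-3},2\ell^{-3}]$. Define checkpoints $t_j=2^j\varepsilon$ and running means $Z_j=X_{t_j}/t_j$ for $j\geq0$. Let $L=t_J$ be the last checkpoint not exceeding $\sqrt K\ell^{-c_0}$, where the constant $c_0$ is chosen in Section 3.3. Note that $J\le\ell$.

### 3.2 The Stopping Problem

A *rule* $(T,\delta)$ observes one walk until a possibly randomized stopping time $T\le K$, and then estimates its drift by $\delta$. The smallest loss at average cost $b$ is

$$r(G,b)=\inf\{E_G(\delta-\theta)^2:\ E_GT\le b\}.\tag{3}$$

This is nonincreasing in $b$, and convex because rules can be mixed. The next lemma shows that diverting a small part of the budget has a small *relative* cost, even when $r$ is close to zero.

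**Lemma 1.** If $G$ is supported on $[-M,M]$ and $1/2\le b\le b'\le2$, then

$$r(G,b)-r(G,b')\le C\ell^2(b'-b)\,r(G,b)+1/K.$$

*Proof.* Given in Appendix A.

### 3.3 Comparing Two Rules

Set $I_{-1}=[-M,M]$. For $j\ge0$, let $I_j$ be the projection of the interval $[Z_j-\ell/\sqrt{t_j},\,Z_j+\ell/\sqrt{t_j}]$ onto $I_{j-1}$. These intervals are nested and nonempty. If $|\theta|\le M$ and (2) holds, they all contain $\theta$.

Call $(T,\delta)$ *tame* if $T\le L$, $\delta\in I_{-1}$, and $\delta\in I_j$ whenever $T\ge t_j$. Any pair can be tamed. If $T<L$, project $\delta$ onto the last available interval. Otherwise, replace the pair by $L$ and the midpoint of $I_J$. For drifts in $[-M,M]$, this raises the expected loss by at most

$$\frac{4\ell^2}{L}P(T\ge L)+\text{negligible}\ \lesssim\ \frac{1+ET}{K}.\tag{4}$$

A *record* consists of a drift $\theta\in[-M,M]$, a walk with that drift on $[0,t_{J+1}]$, and two tame pairs $(T,\delta)$ and $(T',\delta')$. Let $\mathcal F_t$ be generated by the walk up to time $t$ and by those pairs that have stopped by then. A law for records is *non-anticipating* if the noise after each time $t$ is independent of $(\theta,\mathcal F_t)$.

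Let $A_0$ be the whole sample space, and let $A_j=\{T\vee T'>t_{j-1}\}$ for $j\ge1$. For two laws $P$ and $Q$, define

$$H_j=\int_{A_j}\Big(\sqrt{dP|_{\mathcal F_{t_{j+1}}}}-\sqrt{dQ|_{\mathcal F_{t_{j+1}}}}\Big)^2 .$$

We will twice establish the condition

$$H_j\le \ell^{C_1}B\,t_j/K\quad(0\le j\le J),\qquad\text{where }B=1+E_P(T\vee T').\tag{5}$$

In both cases $C_1$ is an absolute constant that does not depend on $c_0$. We take $c_0=C_1+4$.

**Lemma 2.** Suppose $P$ and $Q$ are non-anticipating and satisfy (5). With $D=(\delta-\theta)^2-(\delta'-\theta)^2$,

$$|E_PT-E_QT|\le\varepsilon B,\qquad |E_PD-E_QD|\le\varepsilon E_P(\delta-\delta')^2+\ell^CB/K.$$

*Proof.* Given in Appendix B.

It is essential that the lemma concerns a *difference* of losses. A point mass and a normal prior with variance $K^{-1/2}$ cannot be reliably distinguished by sampling $K$ arms equally, yet their total risks differ by about $\sqrt K$. Rules can therefore be ranked far more accurately than their risks can be estimated.

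## 4 Oracle Designs

### 4.1 The Benchmark

Define

$$\mathcal R^\circ(\tau)=\inf\ \frac1{K!}\sum_{\pi}\mathcal R(\mu_0,\mu_{\pi(1)},\dots,\mu_{\pi(K)}).$$

The sum is over permutations, and the infimum is over all procedures, separately for each $\mu$. By translation, the value does not depend on $\mu_0$.

A procedure that treats the active arms symmetrically has risk at least $\mathcal R^\circ(\tau)$. This covers the greedy procedures of Rosenman and Hunter, with ties broken at random. In addition, the minimax risk over any permutation-invariant set $\Theta$ is at least $\sup_\Theta\mathcal R^\circ$.

### 4.2 Reduction to a Single Arm

Seen from a typical arm, every multi-armed procedure resembles a single-arm rule.

**Lemma 3.** Suppose that $n\in[K/2,K]$ arms carry the drifts $\theta_1,\dots,\theta_n\in[-M,M]$ in uniformly random order. Let $G$ be their empirical distribution. Run any procedure, choose an arm uniformly at random, and let $P$ be the law of its drift, its walk, and its tamed sampling time and estimate. There is a tame rule whose law $Q$ under the prior $G$ satisfies

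$$\mathrm{KL}\big(P|_{\mathcal F_{t_j}}\,\big\|\,Q|_{\mathcal F_{t_j}}\big)\lesssim\sqrt{t_j}/K,\qquad 1\le j\le J+1.$$

*Proof.* Given in Appendix D, using the representation in Appendix C.

The bound at time $t_j$ holds even if other arms have been measured far more precisely. Together with Lemma 2, it limits what the oracle can gain by elimination.

**Theorem 1.** If $d(\tau)\le K/\ell^3$, then

$$\mathcal R^\circ(\tau)/\sigma^2\ge(1-C/\ell)\,K\,r(G_\tau,1)-\ell^C.$$

*Proof.* Given in Appendix E.

## 5 Adaptive Risk Minimization

### 5.1 A Survey of the Arms

We learn the distribution of drifts in a set $S$ of arms by a quota survey. For each $0\le j\le J$, divide $[-2M,2M]$ into $m_j=\lceil4M\sqrt{t_j}\rceil$ equal cells. Give each cell at level $j$ the quota

$$q_j=\Big\lfloor\frac{\varepsilon K}{(J+1)m_jt_j}\Big\rfloor .$$

Run $K$ episodes in sequence. Each episode draws an arm uniformly from $S$, with replacement, and observes a fresh walk up to $t_0$. At checkpoint $t_j$, the episode continues to $t_{j+1}$ if $Z_j$ lies in a cell that has let fewer than $q_j$ earlier episodes through. Otherwise it ends. All episodes end by $t_{J+1}$.

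The total time is at most $\varepsilon K+\sum_jm_jq_jt_j\le2\varepsilon K$. Crowded cells fill early, which preserves the survey's budget for unusual arms.

Let $T_e$ and $X^e$ be the length and the walk of episode $e$. The log-likelihood at depth $t_j$ is

$$\mathcal L_j(G)=\sum_{e=1}^K\log\int\exp\Big\{\theta X^e_{T_e\wedge t_j}-\tfrac12\theta^2(T_e\wedge t_j)\Big\}\,G(d\theta).$$

Among distributions on $[-M,M]$, choose $\hat G$ to minimize, to within 1, the convex function

$$G\longmapsto\max_{1\le j\le J+1}t_j^{-1/2}\Big\{\sup_{G'}\mathcal L_j(G')-\mathcal L_j(G)\Big\}.\tag{6}$$

Choosing from a countable dense family makes this step measurable.

**Lemma 4.** Suppose the drifts in $S$ lie in $[-M,M]$ and have empirical distribution $G$. Outside an event of negligible probability, the following holds. For every two tame rules run on a common fresh walk, their laws $P$ under $G$ and $Q$ under $\hat G$ satisfy (5).

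*Proof.* Given in Appendix F.

### 5.2 The Algorithm

Each step below uses fresh units.

1. Give the control time $\varepsilon K$. Center all later walks at its sample mean.
2. Give each active arm time $\varepsilon$, and flag it if $|X_\varepsilon/\varepsilon|>2\ell^3$. Let $\hat d$ be the number flagged. If $\hat d>\varepsilon K$, divide the remaining time equally, estimate the drifts by sample means, and go to step 6.
3. Give each flagged arm time $\varepsilon\lfloor K/\hat d\rfloor$, and estimate its drift by the sample mean.
4. Survey the set $S$ of unflagged arms, and compute $\hat G$.
5. Among tame rules with $E_{\hat G}T\le1-10\varepsilon$, choose one whose loss under $\hat G$ is within $1/K$ of the infimum. Run it on each arm in $S$. If the units run out, estimate the unfinished drifts by zero.
6. Report $\sigma$ times the estimated drifts.

### 5.3 Matching the Oracle

**Theorem 2.** Put $\rho(\tau)=\ell^C+C\ell^6d(\tau)^2/K$. The algorithm uses at most $N$ units, and for every $\mu\in\mathbb R^{K+1}$:

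(a) $\mathcal R(\mu)\le(1+C/\ell)K\sigma^2$;

(b) if $d(\tau)\le K/\ell^3$, then $\mathcal R(\mu)/\sigma^2\le(1+C/\ell)\,K\,r(G_\tau,1)+\rho(\tau)$;

(c) $\mathcal R(\mu)\le(1+C/\ell)\,\mathcal R^\circ(\tau)+\sigma^2\rho(\tau)$.

*Proof.* Given in Appendix G.

By (a), the algorithm is asymptotically never worse than the Neyman allocation with difference-in-means. Part (b) and Theorem 1 identify the oracle risk with the value of the stopping problem (3). Part (c) gives (1). It also makes the algorithm asymptotically minimax, among all sequential procedures, over every permutation-invariant set on which the remainder is of smaller order than the minimax risk.

The remainder is necessary up to logarithms. Fix $d\ge1$, draw $\tau_k/\sigma\sim\mathcal N(kA,1)$ independently for $k\le d$, and set the other effects to zero. A procedure with sampling times $T_k$ has Bayes risk at least

$$\sigma^2E\sum_{k\le d}\frac1{1+T_k}\ge\frac{\sigma^2d^2}{d+K}.$$

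The oracle's risk tends to zero as $A\to\infty$, because it can match sample means to the known effects. Similarly, if all $\tau_k/\sigma$ equal one standard normal variable and the active means are fixed, only the control is informative. The oracle's risk is then zero, while every procedure has Bayes risk at least $K\sigma^2/(K+1)$.

## 6 Gains over the Neyman Allocation

### 6.1 Sparse Effects

For $0\le p<2$, let

$$\Theta_p(s)=\Big\{\tau\in[0,\infty)^K:\sum_k(\tau_k/\sigma)^p\le s\Big\},\qquad c_p^*=\Big(\frac{2-p}{e}\Big)^{1-p/2}.$$

For $p=0$, the sum counts the nonzero effects. Under equal allocation, the minimax risk over $\Theta_0(s)$ is asymptotic to $2s\sigma^2\log(K/s)$ (Donoho et al., 1992). For $\ell_p$ balls, the corresponding factor is $\{2\log(K/s)\}^{1-p/2}$ (Donoho and Johnstone, 1994).

**Theorem 3.** Fix $p\in[0,2)$. Let $K\to\infty$ with $\ell^{C_2}\le s\le K/\ell^7$, where $C_2$ is a sufficiently large absolute constant. The minimax risk over $\Theta_p(s)$, among all sequential procedures, is

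$$(1+o(1))\,c_p^*\,s\,\sigma^2.$$

The algorithm attains this value without knowing $p$ or $s$. If effects of both signs are allowed, its maximum risk is at most $(1+o(1))\,2^{1-p/2}c_p^*\,s\,\sigma^2$.

*Proof.* Given in Appendix H.

For $p=0$ the constant is $2/e$. Redesigning the trial thus improves on the best estimator under equal allocation by the factor $e\log(K/s)$.

### 6.2 Dense Effects

Now fix $\mu_0$, and draw the $\tau_k/\sigma$ independently from a fixed distribution $G$ with finite variance. Let $\mathrm{mmse}(G)$ be the Bayes risk for estimating $\theta\sim G$ from one $\mathcal N(\theta,1)$ observation. The Neyman allocation gives each active arm time at most 1, so under it every estimator has Bayes risk at least $K\sigma^2\,\mathrm{mmse}(G)$.

**Theorem 4.** If $G$ is normal or a point mass, no sequential procedure has Bayes risk below $K\sigma^2\,\mathrm{mmse}(G)$. For every other $G$, the algorithm satisfies

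$$\limsup_{K\to\infty}\frac{E\,\mathcal R(\mu)}{K\sigma^2}<\mathrm{mmse}(G).$$

*Proof.* Given in Appendix I.

## 7 Discussion

With many arms, the joint choice of design and shrinker has a simple solution: estimate the distribution of effects, and apply the optimal stopping rule for that distribution to each arm. More elaborate coordination among the arms gains nothing beyond the error terms in (1), even for an oracle.

These results support the premise of Rosenman and Hunter that shrinkage should change the design. They also locate the source of the first-order gain. Normally distributed effects call only for linear shrinkage under a fixed allocation. It is departures from normality, such as sparsity, that make adaptive sampling valuable.

The guarantees are for large $K$. We have not optimized the powers of $\log K$, and the bounds are not informative for a trial with a dozen arms. The algorithm also discards data between steps, which a practical version should avoid. We have not treated unequal or unknown variances, non-Gaussian outcomes, or confidence intervals.

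## Appendix

### A Proof of Lemma 1

We first bound the value of further sampling. Let $\theta,\theta'$ be independent draws from a bounded prior with mean $m$, and put $\kappa=E(\theta-\theta')^4$. For a stopping time $T$, let $W$ be the posterior mean at $T$ minus $m$. Sampling reduces the expected loss by $v=EW^2$. We claim that

$$v\le8\kappa\,ET.\tag{7}$$

We have $v=\frac12E[(\theta-\theta')(E_\theta W-E_{\theta'}W)]$. For the laws of the stopped experiment,

$$|E_\theta W-E_{\theta'}W|\le H(P_\theta,P_{\theta'})\,(2E_\theta W^2+2E_{\theta'}W^2)^{1/2}.$$

Cauchy–Schwarz therefore gives $v\le E[(\theta-\theta')^2H^2(P_\theta,P_{\theta'})]$. Wald's identity, applied to each of the two Kullback–Leibler divergences, gives $H^2\le\frac12(\theta-\theta')^2\min(E_\theta T,E_{\theta'}T)$. Hence

$$v\le4E\big[(\theta-m)^4E_{\theta'}T+(\theta'-m)^4E_\theta T\big]\le8\kappa\,ET.$$

Now abbreviate $r(G,\cdot)$ to $r$, and let $-\lambda$ be a subgradient at $b$. Then $0\le\lambda\le2M^2$, and we may assume $\lambda>0$. Take a rule with $ET\le b$ and loss at most $r(b)+\eta$.

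Let $\kappa_t$ be the value of $\kappa$ for the posterior at time $t$. Let $T'$ be the earlier of $T$ and the first time that $\kappa_t\le\lambda/16$. Write $r'$ for the loss of the posterior mean at $T'$. The subgradient inequality and (7), applied conditionally at $T'$, give

$$r(b)+\lambda(b-ET')\le r'\le r(b)+\eta+\tfrac\lambda2(b-ET').$$

Thus $\lambda b\le\lambda ET'+2\eta$ and $r'\le r(b)+2\eta$.

Outside an event of negligible probability, every increment of the walk is at most $2\ell^{-3}$ in absolute value. To see this, recall that $\Delta\le\ell^{-8}$ and apply the reflection principle on overlapping windows of length $2\ell^{-8}$. One such increment changes the posterior density by a bounded factor, since $M=3\ell^3$. When $T'>0$ and the increments are this small, we therefore have

$$\lambda<16\kappa_{T'-\Delta}\le C\kappa_{T'}.$$

Let $\theta'$ now be an independent draw from the posterior at $T'$. It has the same joint law with the stopped walk as $\theta$ does. By (2), $T'(\theta-\theta')^2\le4\ell^2$ except with negligible probability. This inequality is automatic when $T'<M^{-2}$. Up to negligible terms,

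$$\lambda ET'\le CE[T'(\theta-\theta')^4]\le C\ell^2E(\theta-\theta')^2=2C\ell^2r'.$$

Letting $\eta\to0$ gives $\lambda\le C\ell^2r(b)$ plus a negligible term. Finally, $r(b)-r(b')\le\lambda(b'-b)$. ∎

### B Proof of Lemma 2

Use the identity $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$. If $F$ is $\mathcal F_{t_{j+1}}$-measurable and vanishes off $A_j$, then for every $\eta>0$,

$$|E_PF-E_QF|\le\eta E_PF^2+(\eta^{-1}+\|F\|_\infty)H_j.\tag{8}$$

**Sampling times.** With $t_{-1}=0$, write $T=\sum_{j=0}^J(T\wedge t_j-T\wedge t_{j-1})$. The $j$th term lies in $[0,t_j]$ and vanishes off $A_j$. Apply (8) with $\eta=\varepsilon/(2t_j)$ and sum:

$$|E_PT-E_QT|\le\frac\varepsilon2E_PT+\frac3\varepsilon\sum_jt_jH_j\le\frac\varepsilon2B+4\ell^{3+C_1-2c_0}B\le\varepsilon B.$$

**Losses.** We have $D=2\int_{\delta'}^{\delta}(z-\theta)\,dz$. For $z\in[-M,M]$, define

$$j(z)=\min\{j\ge0:\ z\notin I_j\ \text{ or }\ T\vee T'\le t_j\}\le J.$$

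On $\{j(z)=j\}$, we know at time $t_j$ which side of $z$ each estimate lies on. Indeed, each pair has either stopped, or has its estimate in an interval $I_j$ that excludes $z$.

The statistic $U_j=(X_{t_{j+1}}-X_{t_j})/t_j$ has conditional mean $\theta$ given $(\theta,\mathcal F_{t_j})$. Under either law, therefore, $ED=\sum_{j=0}^JEF_j$, where

$$F_j=2\int_{\delta'}^\delta(z-U_j)\,\mathbf 1\{j(z)=j\}\,dz.$$

This variable is $\mathcal F_{t_{j+1}}$-measurable and vanishes off $A_j$. Only points $z\in I_{j-1}$ contribute to it.

Put $\omega_j=7\ell^3/\sqrt{t_j}$. The interval $I_{j-1}$ has length at most $\omega_j$, and (2) implies $|z-U_j|\le\omega_j$ throughout it. Clipping $z-U_j$ to $[-\omega_j,\omega_j]$ thus changes both expectations negligibly. After clipping,

$$|F_j|\le2\omega_j\min(\omega_j,|\delta-\delta'|).$$

Apply (8) with $\eta=\varepsilon/\{4(J+1)\omega_j^2\}$ and sum over $j$. Since $\omega_j^2H_j\lesssim B/K$, the result follows. ∎

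### C A Finite Mixture Representation

**Claim 1.** Fix $t=t_j$ with $1\le j\le J+1$. There are a set $\mathcal A$ with $|\mathcal A|\lesssim\sqrt t$, laws $R_a$ for paths on $[0,t]$, weights $w_a(\theta)\ge0$, and a measure $R_*$ such that, for all $|\theta|\le M$,

$$\sum_{a\in\mathcal A}w_a(\theta)R_a\ \le\ P_\theta\ \le\ (1+\zeta)\sum_{a\in\mathcal A}w_a(\theta)R_a+R_*.$$

The inequalities hold pointwise for densities, and both $\zeta$ and the mass of $R_*$ are negligible.

*Proof.* Let $\phi_v$ be the $\mathcal N(0,v)$ density, and put $h=1/(\ell\sqrt t)$. Completing the square gives

$$\sum_{a\in h\mathbb Z}h\,\phi_{1/(2t)}(a-\theta)\,\phi_{1/(2t)}(z-a)=\phi_{1/t}(z-\theta)\sum_{a\in h\mathbb Z}h\,\phi_{1/(4t)}\Big(a-\frac{\theta+z}2\Big).$$

By Poisson summation, the last sum is within $\zeta'=3e^{-\pi^2\ell^2/2}$ of 1.

Let $R_a$ draw $X_t/t$ from $\mathcal N(a,1/(2t))$ and fill in the path by a Brownian bridge. The bridge law does not depend on the drift. Take

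$$\mathcal A=h\mathbb Z\cap[-2M,2M],\qquad w_a(\theta)=\frac{h\,\phi_{1/(2t)}(a-\theta)}{1+\zeta'},\qquad R_*=2\sum_{|a|>2M}h\,\phi_{1/(2t)}(|a|-M)R_a.$$

The mass of $R_*$ is negligible because $tM^2\ge\ell^3$. ∎

### D Proof of Lemma 3

**The rule.** Extend the experiment by continuing every arm to time $t_{J+1}$, after all estimates have been reported. At each grid time, record the chosen arm's *decision*: whether its tamed pair stops, and if so with what estimate. This decision is known before the arm's next increment is drawn.

Define a single-arm rule by drawing each decision from its conditional law under $P$, given the walk and the decisions so far. Choose versions of these laws that make the rule tame.

The decision kernels under $P$ and $Q$ agree. Under $Q$, each increment has the predictive law $P_G(\cdot\mid\text{own past})$. Fix $t=t_j$, and call a step *shallow* if it extends a walk within $[0,t]$. The chain rule and convexity give

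$$\mathrm{KL}(P|_{\mathcal F_t}\|Q|_{\mathcal F_t})\le\frac1n\,E\sum_{\text{shallow steps}}\mathrm{KL}\big(\Pr(\cdot\mid\text{full history})\,\big\|\,P_G(\cdot\mid\text{own past})\big).\tag{9}$$

The sum runs over all arms. Enlarging the history can only increase the right side.

**Labels.** Think of the drifts as $n$ items placed on the arms at random. By Claim 1, after scaling the weights down slightly, we can write

$$P_{\theta_i}=\sum_{a\in\mathcal A}w_{ia}R_a+K^{-2}R_{*i}$$

for a probability law $R_{*i}$. Generate item $i$ by drawing a label in $\mathcal A\cup\{*i\}$, and then drawing its path on $[0,t]$ from the corresponding law.

Let $\nu=(\nu_a)$ be the label counts, and put $p_a=E\nu_a/n$. Let $\tilde P$ be the model in which the arms have independent labels with law $p$. Under $\tilde P$, the paths are independent with law $P_G$.

Enlarge the history as follows. At the outset, disclose each item's label and its increments after time $t$, but not its arm. Whenever an arm reaches time $t$, disclose first its label and then its item.

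Given the initial disclosure, the labels are arranged uniformly subject to the counts $\nu$. This is also their law under $\tilde P(\cdot\mid\nu)$. Given that arrangement, items are matched to arms uniformly within each label. Disclosing an item thus carries no further information about undisclosed labels or shallow increments.

It follows that each shallow increment or label has predictive law $\tilde P(\cdot\mid\nu,\mathcal D)$, where $\mathcal D$ lists the shallow increments and arm labels seen so far. By Bayes' formula, its density relative to $\tilde P(\cdot\mid\mathcal D)$ is

$$\tilde P(\nu\mid\mathcal D_{\rm after})\big/\tilde P(\nu\mid\mathcal D_{\rm before}).$$

The logarithms telescope to $-\log\tilde P(\nu)$, because every label is eventually disclosed. Label disclosures make nonnegative expected contributions. Hence the expected sum in (9) is at most $E[-\log\tilde P(\nu)]$.

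**Counting.** If $m$ labels occur, the method of types (Cover and Thomas, 2006, Theorem 11.1.4) gives

$$-\log\tilde P(\nu)\le m\log(n+1)+\sum_a\nu_a\log\frac{\nu_a}{np_a}.$$

Here $Em\le|\mathcal A|+1$. For $a\in\mathcal A$, the expected summand is at most $\operatorname{var}(\nu_a)/E\nu_a\le1$. The labels $*i$ contribute $nK^{-2}\log K^2\le1$ in total. Thus $E[-\log\tilde P(\nu)]\lesssim\sqrt t$. ∎

### E Proof of Theorem 1

Permute the effects at random, and center the walks at $\mu_0$. Condition on the positions of the drifts outside $[-M,M]$. Outcomes from those arms and from the control then act as independent randomization. There remain $n\ge(1-\varepsilon)K$ arms, with empirical distribution $G=G_\tau$.

Take $P$ and $Q$ from Lemma 3. Since $\sqrt{t_{j+1}}\lesssim t_j$, they satisfy (5). We have $E_PT\le K/n\le1+2\varepsilon$. Lemma 2, with the two pairs taken equal, gives $E_QT\le1+5\varepsilon$. Hence

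$$E_Q(\delta-\theta)^2\ge r(G,1+5\varepsilon).$$

By (4), there is a tame rule $(T',\delta')$ with $E_GT'\le1$ and loss at most $r(G,1)+\ell^C/K$. Run it on the same walk with independent randomization. This does not change the divergences in Lemma 3, and the rule has the same loss under $P$ and $Q$.

Writing $u=E_P(\delta-\theta)^2$, Lemma 2 yields

$$u\ge r(G,1+5\varepsilon)-2\varepsilon\{u+r(G,1)\}-\ell^C/K.$$

Lemma 1 now gives $u\ge(1-C/\ell)\,r(G,1)-\ell^C/K$. By (4), the untamed estimates obey the same bound with a larger $C$. Multiplying by $n\sigma^2$ completes the proof. ∎

### F Proof of Lemma 4

**Step 1: accuracy on the surveyed paths.** Given the earlier episodes, episode $e$ follows a fixed stopping rule. Let $h_{ej}^2(G')$ be the squared Hellinger distance between $P_G$ and $P_{G'}$ for that rule, truncated at $t_j$. We show that, except with negligible probability,

$$\sum_eh_{ej}^2(\hat G)\lesssim\sqrt{t_j},\qquad1\le j\le J+1.\tag{10}$$

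In the upper bound of Claim 1, round each weight $\int w_a\,dG'$ up to a multiple of $K^{-3}$. This produces a finite family $\mathcal U$ of path measures with $\log|\mathcal U|\lesssim\sqrt{t_j}$. Each has mass at most $1+K^{-2}$, and each $P_{G'}$ is dominated by one of them.

For a member of $\mathcal U$, let $u_e$ be the density of the stopped path, and let $p_e$ be its density under $P_G$. Put $\alpha_e=\int\sqrt{u_ep_e}$. The product $\prod_e\alpha_e^{-1}\sqrt{u_e/p_e}$, evaluated at the data, has expectation 1. By Markov's inequality, its logarithm is at most $\log|\mathcal U|+\ell^2$ for every member of $\mathcal U$, except with probability $e^{-\ell^2}$.

If the member dominates $P_{G'}$, then Cauchy–Schwarz gives $\alpha_e\le1-\frac12h^2_{ej}(G')+1/K$. Consequently, for all $G'$ and $j$,

$$\mathcal L_j(G')-\mathcal L_j(G)\le-\sum_eh_{ej}^2(G')+\ell^C\sqrt{t_j}.$$

The objective (6) is therefore at most $\ell^C$ at $G$, and at most $\ell^C+1$ at $\hat G$. Taking $G'=\hat G$ proves (10).

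**Step 2: where the survey goes.** Fix $0\le j\le J$. Let $P^z$ be the law of a fresh walk given $Z_{j+1}=z$, which does not depend on the drift. Define

$$\gamma_i(z)=G\{\theta:|\theta-z|\le3\ell/\sqrt{t_i}\},\qquad\Gamma(z)=1\vee\max_{i\le j}t_i\gamma_i(z).$$

We show that, except with negligible probability,

$$\sum_eP^z(T_e\ge t_{j+1})\gtrsim\frac{K}{\sqrt{t_j}\,\Gamma(z)}\qquad\text{for all }|z|\le3M/2.\tag{11}$$

Here $T_e$ denotes the rule of episode $e$ applied to the fresh walk.

Consider a level-$i$ cell that contains $Z_i$ with $P_G$-probability $p$. The complete paths of the episodes are independent with law $P_G$. By Chernoff's bound, the cell is open to all episodes $e\le\min\{K,q_i/(2p)\}$, except with probability $e^{-q_i/6}$. Since $q_i\gtrsim Kt_i^{-3/2}\ge K^{1/4}$, a union bound over the cells is negligible.

With $P^z$-probability at least $1/2$, we have $|Z_i-z|\le\ell/\sqrt{t_i}$ for every $i\le j$. Each $Z_i$ then lies in a cell within distance $2\ell/\sqrt{t_i}$ of $z$, and that cell has $p\le\gamma_i(z)+1/K$. Such a path reaches $t_{j+1}$ under every episode's rule with

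$$e\le\min\Big\{K,\ \min_{i\le j}\frac{q_i}{2\gamma_i(z)+2/K}\Big\}.$$

The lower bound on $q_i$ now gives (11).

**Step 3: where any rule can go.** For every stopping time $T$ and every $j\ge1$, we show that

$$P^z(T>t_{j-1})\lesssim(1+E_GT)/\Gamma(z).\tag{12}$$

Fix $1\le i\le j$ and a drift with $|\theta-z|\le3\ell/\sqrt{t_i}$. Put $t=t_{j+1}$ and $u=t_{i-1}$. Embed the walk in continuous time, and write $W_s=X_s-\theta s$.

The drift of the bridge differs from $\theta$ by $\{t(z-\theta)-W_s\}/(t-s)$. Also $E_\theta\int_0^{T\wedge u}W_s^2\,ds\le uE_\theta T$. Girsanov's formula therefore gives, for the experiment stopped at $T\wedge u$,

$$\mathrm{KL}(P_\theta\|P^z)\le4\{(z-\theta)^2+1/t\}E_\theta T\le40\ell^2E_\theta T/t_i.$$

It follows that

$$P^z(T>t_{j-1})\le P^z(T>u)\le2P_\theta(T>u)+2H^2(P_\theta,P^z)\lesssim E_\theta T/t_i.$$

Integrating over these drifts with respect to $G$ gives $t_i\gamma_i(z)P^z(T>t_{j-1})\lesssim E_GT$. Since $t_0\gamma_0(z)\le1$, this proves (12).

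**Step 4: combining the bounds.** Let $g$ and $\hat g$ be the densities of $Z_{j+1}$ under $G$ and $\hat G$, and put $f=(\sqrt g-\sqrt{\hat g})^2$. By sufficiency,

$$H_j=\int P^z(A_j)f(z)\,dz,\qquad h^2_{e,j+1}(\hat G)\ge\int P^z(T_e\ge t_{j+1})f(z)\,dz.$$

The integral of $f$ over $|z|>3M/2$ is negligible. By (12) applied to $T\vee T'$, we have $P^z(A_j)\lesssim B/\Gamma(z)$. This also holds for $j=0$, where $\Gamma=1$. Using (11) and then (10),

$$H_j\lesssim\frac{B\sqrt{t_j}}K\sum_eh^2_{e,j+1}(\hat G)+\text{negligible}\lesssim\frac{Bt_j}K.\qquad∎$$

### G Proof of Theorem 2

**Centering and screening.** After step 1, the drifts are $\theta_k=\tau_k/\sigma-\xi$, where $\xi\sim\mathcal N(0,1/(\varepsilon K))$. If $\hat\theta$ denotes the estimated drifts, then

$$\mathcal R(\mu)/\sigma^2\le(1+\varepsilon)E\|\hat\theta-\theta\|_2^2+2\ell^6.$$

Except with negligible probability, $|\xi|\le1$ and every sample mean in step 2 has error at most $\ell^{5/2}$.

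The exceptional event contributes negligibly to the risk, uniformly in $\mu$. An estimate in step 5 lies in $[-M,M]$, so its error is at most $2M$ plus the arm's error in step 2. Every other estimate is a fresh sample mean with variance at most $1/\varepsilon$.

Condition on steps 1 and 2, outside the exceptional event. Then $\hat d\le d(\tau)$, and every unflagged arm has both $\theta_k$ and $\tau_k/\sigma$ in $[-M,M]$.

If $\hat d>\varepsilon K$, the expected loss is at most $K/(1-3\varepsilon)$. Otherwise, the flagged arms contribute at most $2\hat d^2/(\varepsilon K)\le2\varepsilon K$, and we turn to $S$.

**The unflagged arms.** Let $G$ be their empirical distribution of drifts. Condition also on a survey for which Lemma 4 holds. Its failure contributes negligibly, because these arms have bounded losses.

Let $(T,\delta)$ be the rule chosen in step 5. By (4), there is a tame rule $(T',\delta')$ with $E_GT'\le1-20\varepsilon$ and loss at most $r(G,1-20\varepsilon)+\ell^C/K$. Applying the first part of Lemma 2 to each rule alone gives

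$$E_GT\le1-8\varepsilon,\qquad E_{\hat G}T'\le1-18\varepsilon.$$

Thus $(T',\delta')$ was eligible in step 5, and $E_{\hat G}D\le1/K$. The second part of Lemma 2, with $(\delta-\delta')^2\le2(\delta-\theta)^2+2(\delta'-\theta)^2$, gives

$$E_G(\delta-\theta)^2\le(1+5\varepsilon)\,r(G,1-20\varepsilon)+\ell^C/K.\tag{13}$$

At least $(1-5\varepsilon)K$ time remains for step 5. The times requested by the arms are independent, are at most $L$, and have total mean at most $(1-8\varepsilon)K$. By Bernstein's inequality, the units run out with probability at most $e^{-\varepsilon^2K/L}$, which is negligible. The total loss on $S$ is therefore at most $|S|$ times the right side of (13), plus a negligible term.

**Conclusion.** A sample mean shows that $r(G,b)\le1/(b-\Delta)$. This proves (a).

For (b), the assumption gives $\hat d\le\varepsilon K$. Let $n$ be the number of effects represented in $G_\tau$. After a shift by $\xi$, which does not change $r$, we have $|S|G\le nG_\tau$. Since $|S|/n\ge1-\varepsilon$,

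$$|S|\,r(G,1-20\varepsilon)\le K\,r(G_\tau,1-21\varepsilon)\le(1+C/\ell)\,K\,r(G_\tau,1)+2,$$

where the last step is Lemma 1. This proves (b).

If $d(\tau)\le K/\ell^3$, part (c) follows from (b) and Theorem 1. Otherwise $K\le\ell^6d(\tau)^2/K$, and it follows from (a). ∎

### H Proof of Theorem 3

On the sets considered, $d(\tau)\le s$. The remainders in Theorems 1 and 2 are therefore $o(s)$, and it suffices to evaluate $\sup_\tau K\,r(G_\tau,1)$.

**Upper bound.** Fix $b<1$, put $a=\sqrt{(2-p)/b}$, and take a grid time $t_*\sim\sqrt{K/s}$. Stop and report zero as soon as $X_t\le a(t-b)/2$. If this has not happened by $t_*$, report $X_{t_*}/t_*$.

For $\theta\le\eta<a/2$, Wald's identity gives

$$E_\theta T\le\frac{ab/2+o(1)}{a/2-\eta}.$$

The overshoot is $o(1)$ by the increment bound in Appendix A. For small fixed $\eta$, this cost stays below 1 by a fixed margin. Only $O(s)$ arms have $\theta>\eta$, and they cost $O(st_*)=o(K)$. The rule is therefore feasible for large $K$.

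The crossing probability of a Brownian motion over a line shows that the rule reports zero with probability at most $e^{-ab(\theta-a/2)}$. The total loss from reporting zero is thus at most

$$s\,\sup_{\theta>0}\theta^{2-p}e^{-ab(\theta-a/2)}=s\,c_p^*\,b^{-(1-p/2)},$$

with the supremum attained at $\theta=a$.

It remains to bound the loss on surviving arms. The $O(s)$ arms with $\theta>a/8$ contribute $O(s/t_*)$. Any other arm can survive only if $X_{t_*}/t_*-\theta\ge a/4$. Those arms contribute $O(Ke^{-a^2t_*/64})=o(s)$. Now let $b\uparrow1$.

For effects of both signs, take $b<1/2$. If the rule stops at its boundary, run its mirror image on fresh outcomes, and report zero only if that also stops. Arms with $|\theta|\le\eta$ again cost less than 1. Apply the same loss bounds to $|\theta|$, and let $b\uparrow1/2$.

**Lower bound.** Put $a=\sqrt{2-p}$. Let $\lfloor s/a^p\rfloor$ drifts equal $a$ and the rest equal zero. Write $\pi\to0$ for the nonzero fraction.

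Consider a rule with $E_{G_\tau}T\le1$. We may assume its loss is at most $\pi a^2$. For fixed $\eta\in(0,a)$, the event $A=\{\delta\le\eta\}$ then has $P_0(A)\to1$. The stopped experiment satisfies

$$\mathrm{KL}(P_0\|P_a)=a^2E_0T/2\le a^2/2+o(1).$$

Data processing gives $P_a(A)\ge e^{-a^2/2}-o(1)$. Hence the loss is at least $\pi(a-\eta)^2\{e^{-a^2/2}-o(1)\}$. Multiply by $K$, let $\eta\downarrow0$, and use $a^{2-p}e^{-a^2/2}=c_p^*$. ∎

### I Proof of Theorem 4

If $G$ is normal with variance $A\geq0$, arm $k$ has posterior variance $A/(1+AT_k)$ under any sequential design. Since $\sum_kT_k\le K$, Jensen's inequality bounds the total from below by $KA/(1+A)=K\,\mathrm{mmse}(G)$.

For other $G$, consider the posterior variance

$$v(t,x)=\partial_x^2\log\int e^{\theta x-\theta^2t/2}\,G(d\theta).$$

It is continuous for $t>0$. It is not constant in $x$ at $t=1$, since uniqueness of Laplace transforms would then make $G$ normal or degenerate.

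Choose bounded intervals $B_+$ and $B_-$ with $\inf_{B_+}v(1,\cdot)>\sup_{B_-}v(1,\cdot)$. There are then $\alpha_+,\alpha_-\in(0,1)$ such that $\psi=\alpha_+\mathbf 1_{B_+}-\alpha_-\mathbf 1_{B_-}$ satisfies

$$E_G\,\psi(X_1)<0<E_G[\psi(X_1)\,v(1,X_1)^2].$$

In continuous time, the posterior mean is a martingale with quadratic variation $\int v^2\,dt$. Sampling for a further time $u$ from $(t,x)$ therefore lowers the expected loss by $u\,v(t,x)^2+o(u)$. This is locally uniform for $t>0$, because all posterior moments are locally bounded there.

For a small fixed $\eta$, stop at $T=1+\eta\,\psi(X_{1-\eta})$ and report the posterior mean. This rule has $E_GT<1$ and loss $r_1<\mathrm{mmse}(G)$. It can be run on the grid at extra cost at most $2\Delta$, by simulating Brownian bridges between observations.

By the law of large numbers, this rule is feasible for $r(G_\tau,1)$ with probability tending to one. Chebyshev's inequality gives $E\,d(\tau)=O(K/\ell^6)$, so $d(\tau)\le K/\ell^3$ with probability tending to one.

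When both events hold, apply Theorem 2(b). Its remainder is then at most $\ell^C+C\ell^3d(\tau)$, which has expectation $o(K)$. Otherwise, apply Theorem 2(a). Taking expectations gives

$$\limsup_{K\to\infty}\frac{E\,\mathcal R(\mu)}{K\sigma^2}\le r_1<\mathrm{mmse}(G).\qquad∎$$
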